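# Exponentially Long Trajectories of Burer-Monteiro ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Goulart proved that their Burer-Monteiro ADMM for diagonally constrained SDPs has a trajectory of finite length whenever the penalty satisfies $\rho\ge10\|C\|_\infty$. We study how large this length can be under the same condition. For an $n\times n$ cost matrix and factorization rank $r$, we prove the bound $2^{O(n\min\{r,\log n\})}$, uniformly in the cost, the penalty and the initial point. We then construct sparse costs with bounded integer entries for which the algorithm, started at a specific point of rank two, converges to a global optimum along a path of length $2^{\Omega(n)}$. The worst-case length is therefore $2^{\Theta(n)}$ at every fixed rank $r\ge2$. Random initialization does not remove the lower bound. For every $r\ge6$, including $r=n$, and every absolutely continuous initial distribution, some cost gives length $2^{\Omega(n)}$ with probability arbitrarily close to one. The costs in this last result have non-explicit weights on widely separated scales.

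## 1 Introduction

### 1.1 Related Work

The Burer-Monteiro method [BM03] solves the SDP
$$\min\{\langle C,X\rangle:\ X_{ii}=1\ \text{for } i\in[n],\ X\succeq0\}\tag{1}$$
through the substitution $X=xx^\top$, where $x\in\mathbb R^{n\times r}$ has unit rows. For $r>n/2$, all second-order critical points of the factorized problem are global minima [BVB20]. Spurious ones can occur at lower ranks [WW20, OSV22].

Chen and Goulart [CG23] split the factorization bilinearly and apply ADMM. Using the Kurdyka-Łojasiewicz framework of [ABS13], their Theorem 2 shows that the iterates converge and have finite length. It gives no bound on that length. Han et al. [HLL+24] obtain rates for a related splitting under a Łojasiewicz assumption, and Ding [Din26] relates the growth exponent near a solution to the singularity degree. Such exponents describe the tail of a trajectory and do not control the distance travelled before it.

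Length bounds for gradient flows go back to [Loj84, Kur98]. D'Acunto and Kurdyka [DK21] compare trajectories with a *talweg*, a curve on which the gradient is smallest in each level set. For polynomials on a ball they obtain a bound exponential in the number of variables, which in our setting is $nr$. Josz [Jos23] proves non-explicit bounds, uniform in the initial point, for gradient descent on a definable function. Quantitative bounds under convexity or growth conditions appear in [GBR21].

Long winding valleys are known for specially designed polynomials, such as Nesterov's Chebyshev-Rosenbrock function [Jar13]. Exponential running times are known for Hopfield networks [SO03] and for randomly initialized gradient descent on a piecewise defined objective [DJL+17]. None of these objectives is a factorization of (1). A lower bound on length is also a stronger obstruction than one on time, because it survives every change of speed along the path. To our knowledge, no superpolynomial lower bound on length has been published for factorizations of (1).

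### 1.2 Our Contribution

All results assume the penalty condition of [CG23].

1. In Section 3 we bound the length by $2^{O(n\min\{r,\log n\})}$. The proof combines the talweg method of [Kur98, DK21] with a bound for partly quadratic systems [BPR10].
2. In Section 4 we obtain length $2^{\Omega(n)}$ with bounded integer weights and bounded degree, from a specific initial point of rank two. The example realizes a Chebyshev-type valley by an angle-doubling linkage, in the spirit of Kempe [Kem76].
3. In Section 5 we prove our main result. At any rank $r\ge6$, a suitably scaled cost makes the randomly initialized algorithm reproduce a prescribed rank-two gradient trajectory with high probability. This gives exponential length even at full rank. It also rules out an $O(\rho/k)$ rate that is uniform in $C$, already for $n=40$.

### 1.3 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|C\|_2$ for the spectral norm and $\|C\|_\infty$ for the largest absolute row sum. The set $\mathcal M_{n,r}$ consists of the $n\times r$ matrices with unit rows, and we call these rows *spins*. For symmetric $C$, let $f_C(x)=\langle C,xx^\top\rangle$. The *flow* of a function $F$ is $\dot x=-\operatorname{grad}F(x)$, with the Riemannian gradient. The symbols $\lesssim,\gtrsim,\asymp$ hide positive absolute constants.

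We use three standard facts about an analytic function $F$ on a compact analytic Riemannian manifold.

* **(P1)** [Loj84] Every trajectory of the flow converges to a critical point. There are $c_0>0$ and $\vartheta\in(0,1)$ with $\|\operatorname{grad}F\|\ge c_0(F-\min F)^\vartheta$ wherever $F$ is close to $\min F$.
* **(P2)** [LPP+19, applied to the time-one map] From almost every initial point, the limit is a second-order critical point.
* **(P3)** [Fen79] Let $F\ge0$, and let $Z=F^{-1}(0)$ be a submanifold along which the Hessian is positive definite in normal directions. The basin of $Z$ is open, and the map $\pi$ sending a point of the basin to its limit is a submersion. If the metric depends smoothly on a parameter, then $\pi$ is jointly continuous in the point and the parameter on an open domain. For smooth $G$ and $\Gamma\to\infty$, the flow of $\Gamma F+G$ from a point $x$ of the basin converges, locally uniformly on $t>0$, to the flow of $G|_Z$ from $\pi(x)$.

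We also need the following known criterion [BM03, JBAS10].

**Lemma 1.** *Hold some spins fixed, and let $x$ be critical for $f_C$ in the remaining free spins, with $\nabla_if_C=\lambda_ix_i$. Let $S=2C-\operatorname{Diag}(\lambda)$ on the free indices. If $S\succ0$, then $x$ is the unique minimizer over the free spins. If $x$ is second-order critical and the free spins do not span $\mathbb R^r$, then $x$ is a minimizer over the free spins.*

*Proof.* A feasible change $\xi$ of the free spins changes $f_C$ by exactly $\frac12\langle\xi,S\xi\rangle$. The Riemannian Hessian is $\langle\xi,S\xi\rangle$ on tangent vectors. If $v\neq0$ is orthogonal to all free spins, testing the Hessian on $\xi_i=t_iv$ gives $S\succeq0$. ∎

## 2 ADMM as a Two-Step Recursion

We write $x^k$ for the iterate called $\tilde\sigma^k$ in [CG23]. The algorithm, ADMM-BM, starts from $\sigma^0=x^0\in\mathcal M_{n,r}$ and $Y^0=Cx^0$, and repeats
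$$\begin{aligned}x^{k+1}&=\text{Normalize-Row}(\gamma^k),\qquad \gamma^k=\sigma^k-\tfrac1\rho(Y^k+C\sigma^k),\\ \sigma^{k+1}&=x^{k+1}+\tfrac1\rho(Y^k-Cx^{k+1}),\\ Y^{k+1}&=Y^k+\rho(x^{k+1}-\sigma^{k+1}).\end{aligned}$$
We call $\rho>0$ *admissible* if $\rho\ge10\|C\|_\infty$. Since $\|C\|_2\le\|C\|_\infty$, this is exactly the condition of [CG23, Theorem 2]. The *length* of a run is $\mathcal L=\sum_{k\ge0}\|x^{k+1}-x^k\|$.

Put $A=C/\rho$, $d^0=0$ and $d^k=x^k-x^{k-1}$. As noted in [CG23], $Y^k=Cx^k$. Hence $\sigma^k=x^k-Ad^k$ and
$$\gamma^k=(I-2A)x^k-(A-A^2)d^k.\tag{2}$$
For admissible $\rho$, each row of $\gamma^k$ has norm at least $1-0.2-0.22$, so the iteration is well defined. All spins stay in the span of the initial spins.

**Lemma 2.** *Let $\rho$ be admissible. Set $E_k=f_A(x^k)+\frac15\|d^k\|^2$ and $\delta_k^2=\|d^k\|^2+\|d^{k+1}\|^2$.*

*(a) $E_k-E_{k+1}\ge\delta_k^2/10$. In particular, $f_C(x^k)\le f_C(x^0)$.*

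*(b) $\|\operatorname{grad}f_A(x^{k+1})\|\le2\delta_k$.*

*(c) For fixed $C$ and $\rho\to\infty$, the curve $t\mapsto x^{\lfloor\rho t\rfloor}$ converges locally uniformly to the flow of $f_C$.*

*Proof.* The point $x^{k+1}$ maximizes $\langle\gamma^k,\cdot\rangle$ on $\mathcal M_{n,r}$, and $\langle x^k,d^{k+1}\rangle=-\frac12\|d^{k+1}\|^2$. Thus (2) gives
$$0\le\langle\gamma^k,d^{k+1}\rangle\le f_A(x^k)-f_A(x^{k+1})-0.4\|d^{k+1}\|^2+0.11\|d^k\|\|d^{k+1}\|.$$
The last term is at most $\delta_k^2/10$, which proves (a).

The tangent projection $P$ at $x^{k+1}$ annihilates both $x^{k+1}$ and $\gamma^k$. Therefore $\operatorname{grad}f_A(x^{k+1})=P[(2A-I)d^{k+1}-(A-A^2)d^k]$, which proves (b).

Finally, (2) gives $d^k=O(1/\rho)$, and then $x^{k+1}=x^k-\rho^{-1}\operatorname{grad}f_C(x^k)+O(\rho^{-2})$. This is a consistent Euler scheme, which proves (c). ∎

## 3 A Uniform Bound on the Length

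**Theorem 1.** *There is an absolute constant $K$ such that, for all $n,r\ge2$, all $C$, all admissible $\rho$ and all $x^0\in\mathcal M_{n,r}$,*
$$\mathcal L\le2^{Kn\min\{r,\log n\}}.$$

The proof has two parts. We first bound the length of a talweg, and then compare the iterates with it.

### 3.1 Part I: Length of a talweg

On $\mathcal M_{n,r}\times\mathbb R$, define $\Psi(x,t)=f_A(x)+t^2$. Let $g(s)$ be the minimum of $\|\operatorname{grad}\Psi\|^2$ on $\{\Psi=s\}$, with $g(s)=\infty$ if this set is empty.

**Lemma 3.** *If $2\le r\le n$ and $\|A\|_2\le1$, then $\int_{-n}^ng(s)^{-1/2}ds\le2^{O(n\min\{r,\log n\})}$.*

*Proof.* Write $w=(x,t)$ and $q_v(w)=\|\operatorname{grad}\Psi(w)\|^2+\langle v,w\rangle$. On each regular level set of $\Psi$, which is compact, $q_v$ is a Morse function for almost every $v$. By Fubini's theorem, there are arbitrarily small $v$ for which $q_v$ has finitely many critical points on almost every level. By semialgebraicity, this then holds for all levels in a set $I\subset(-n,n)$ of regular values with finite complement.

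Let $\Lambda=\operatorname{Diag}(\lambda)$ with $\lambda_i=\langle(Ax)_i,x_i\rangle$. Then $\|\operatorname{grad}\Psi\|^2=4(\|Ax\|^2-\|\lambda\|^2+t^2)$. The Lagrange conditions for $q_v$ on a level set are
$$\begin{gathered}\|x_i\|^2=1,\qquad\lambda_i=\langle(Ax)_i,x_i\rangle\qquad(i\in[n]),\\ \|8(A^2-\Lambda A-A\Lambda)x+v_x-2\mu Ax-\operatorname{Diag}(\nu)x\|^2+(8t+v_t-2\mu t)^2=0.\end{gathered}\tag{3}$$
Let $\Theta$ be the projection of this solution set to $w$.

Add to (3) an equation $w_j=a$ fixing one scalar coordinate. We obtain $2n+2$ equations. Each has degree at most two in the $nr+1$ variables $w$, and degree at most two in the $2n+1$ variables $(\lambda,\nu,\mu)$. We bound the number of connected components in two ways.

* Equations of degree at most four in $N$ variables define at most $4\cdot7^{N-1}$ components [Mil64].
* A system of $m$ equations that are quadratic in each of two groups of $l$ and $k$ variables defines at most $l^2(O((l+m)l))^{k+2m}$ components [BPR10, Theorem 1.5].

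Hence $\Theta\cap\{w_j=a\}$ has at most $b=2^{O(n\min\{r,\log n\})}$ components.

The set $\Theta'=\Theta\cap\Psi^{-1}(I)$ is relatively open in $\Theta$ and has dimension at most one. For all but finitely many $a$, the set $\Theta'\cap\{w_j=a\}$ is therefore finite, and its points are isolated in $\Theta\cap\{w_j=a\}$. So it has at most $b$ points.

Choose semialgebraically a minimizer $w(s)\in\Theta'$ of $q_v$ on each nonempty level $s\in I$. This curve is injective and piecewise $C^1$, and $\|w(s)\|\le\sqrt{3n}$. Each coordinate takes almost every value at most $b$ times, so
$$\int\|w'(s)\|\,ds\le2\sqrt{3n}\,(nr+1)\,b.$$
Differentiating $\Psi(w(s))=s$ gives
$$1\le\|\operatorname{grad}\Psi(w(s))\|\,\|w'(s)\|\le\big(g(s)+2\sqrt{3n}\|v\|\big)^{1/2}\|w'(s)\|.$$
Divide by the square root, integrate, and let $v\to0$ using Fatou's lemma. ∎

### 3.2 Proof of Theorem 1

The spins stay in their initial span, so we may assume $r\le n$. Let $w^k=(x^k,\|d^k\|/\sqrt5)$. Then $\Psi(w^k)=E_k\in[-n,n]$.

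A shortest geodesic from $w^k$ to $w^{k+1}$ has length $\lesssim\delta_k$. The Hessian of $\Psi$ has norm at most $2$, and $\|\operatorname{grad}\Psi(w^{k+1})\|\lesssim\delta_k$ by Lemma 2(b). Hence $\|\operatorname{grad}\Psi\|\lesssim\delta_k$ along the whole geodesic, which meets every level in $[E_{k+1},E_k]$. By Lemma 2(a),
$$\delta_k\lesssim\int_{E_{k+1}}^{E_k}g(s)^{-1/2}ds.$$
Sum over $k$ and apply Lemma 3. ∎

## 4 Exponential Length with Bounded Weights

**Theorem 2.** *There is an absolute constant $K$ with the following property. For every $\ell\ge1$ and $n=7\ell+2$, there are an integer matrix $C\succeq0$ with $\|C\|_\infty\le K$ and a point $x^0\in\mathcal M_{n,2}$, padded with zero columns if $r>2$, such that for every $r\ge2$ and every admissible $\rho$:*

*(a) ADMM-BM converges to a solution of (1), whose optimal value is $0$.*

*(b) If $f_C(x^k)\le f_C(x^0)/2$, then the first $k$ steps have total length at least $2^{\ell-4}$, and $k\ge4^{\ell-4}$.*

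Other values of $n$ are covered by adding isolated vertices. With Theorem 1, this shows that the worst-case length is $2^{\Theta(n)}$ at each fixed rank $r\ge2$.

### 4.1 Part I: A linkage that doubles an angle

Identify $\mathbb R^2$ with $\mathbb C$, and let $1/\nu$ be a large absolute integer. We begin with two spins $a_0,e_0$. Stage $j=0,\dots,\ell-1$ introduces seven spins $p,q,p',q',a_{j+1},b,e_{j+1}$ and four residuals, in this order:
$$\begin{aligned}R_1&=3p+4q-5a_j,\\ R_2&=3p'+4q'-5a_j-\nu e_j,\\ R_3&=3a_{j+1}+4b-5\big(e_j-\tfrac6\nu(p'-p)\big),\\ R_4&=e_{j+1}-e_j.\end{aligned}$$
Define $C$ by
$$f_C=\sum_{\text{stages}}\sum_{i=1}^4|R_i|^2+\frac{\nu^4}4|a_0-e_0|^2.\tag{4}$$
The matrix $4\nu^{-4}C$ is integral, positive semidefinite, and has bounded row sums. The iterates depend only on $C/\rho$, so we work with (4).

We call $(p,q)$, $(p',q')$ and $(a_{j+1},b)$ the *pairs* of the stage. A pair $(p,q)$ is *positive* if $\operatorname{Im}(\bar pq)>0$. Put $t_j=a_j\bar e_j$ and $\omega=(3-4\mathrm i)/5$.

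**Lemma 4.** *Suppose the pairs of a stage are positive and its residuals have modulus at most $\nu^2$. Then the angle within each pair is $\pi/2+O(\nu)$, and $t_{j+1}=\omega^3t_j^2+O(\nu)$.*

*Proof.* For $1<|v|<7$, exactly one positive pair solves $3p+4q=v$, and it depends smoothly on $v$. When $|v|=5$, it is $p=\omega v/5$, $q=\mathrm ip$. At such a point $dp$ and $dq$ are orthogonal. So $3\,dp$ is the projection of $dv$ on $\mathrm ip\mathbb R$, that is, $6\,dp=dv-p^2\overline{dv}$. Comparing $R_1$ and $R_2$ gives
$$e_j-\tfrac6\nu(p'-p)=p^2\bar e_j+O(\nu)=\omega^2a_j^2\bar e_j+O(\nu).$$
Thus $|v|=5+O(\nu)$ for all three pairs, and $R_3$ gives $a_{j+1}=\omega^3a_j^2\bar e_j+O(\nu)$. Multiply by $\bar e_{j+1}$ and use $R_4$. ∎

### 4.2 Proof of Theorem 2

Take $e_0=1$ and $a_0=\mathrm i$. The computation in Lemma 4 lets us choose the other spins, stage by stage, with positive pairs and zero residuals. This defines $x^0$, and $f_C(x^0)=\nu^4/2$.

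The iterates remain planar. By Lemma 2(a), all residuals stay below $\nu^2$. Since $\rho\ge10$, the same lemma gives $\sum_k\|d^k\|^2\le\nu^4$. A step of size $\nu^2$ cannot reverse a pair whose angle is $\pi/2+O(\nu)$. By induction, Lemma 4 applies to every iterate.

By Theorem 1 and Lemma 2(b), the iterates converge to a critical point. We show, in reverse order, that its residuals vanish. Suppose that all residuals after $R$ vanish.

* If $R$ introduces a pair, criticality in that pair makes $R$ parallel to both of its spins. They are independent, so $R=0$.
* If $R=e_{j+1}-e_j$, criticality gives $e_{j+1}=\pm e_j$. Then $|R|\le\nu^2$ forces $R=0$.

Criticality in $a_0$ now gives $a_0=\pm e_0$, and $f_C\le\nu^4/2$ excludes the minus sign. So $f_C=0$ at the limit, which proves (a).

Follow the argument of $t_j$ along the small steps of the iteration, and let $\Delta_j$ be its net change up to step $k$. For small $\nu$, Lemma 4 gives $|\Delta_{j+1}-2\Delta_j|\le1/4$. If $f_C(x^k)\le\nu^4/4$, then $|t_0-1|\le1$, so $|\Delta_0|\ge\pi/6>1/2$. Hence
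$$|\Delta_\ell|\ge2^\ell\big(|\Delta_0|-\tfrac14\big)\ge2^{\ell-2}.\tag{5}$$
A step $d$ changes $\arg t_\ell$ by at most $4\|d\|$, which gives the bound on length. The bound on $k$ follows from Cauchy-Schwarz and $\sum_k\|d^k\|^2\le1$. ∎

The same argument applies to the flow of $f_C$ from $x^0$, with continuity in place of small steps and (P1) in place of Theorem 1. In particular, the flow satisfies (5) at some finite time.

## 5 Extension to Random Initialization

Theorem 2 relies on a planar initial point. We now show that the cost itself can prepare such a point from a random one. For $x\in\mathcal M_{n,r}$, let $\tau(x)$ be the matrix with rows $(x_{2i-1}-x_{2i})/\sqrt2$ for $i\in[n_0]$.

**Theorem 3.** *Let $D$ be a symmetric $n_0\times n_0$ matrix, let $\phi$ be a trajectory of the flow of $f_D$ on $\mathcal M_{n_0,2}$, and let $f_D^*$ be the minimum of $f_D$ there. Let $T,\varepsilon>0$, $n\ge3n_0+34$ and $r\ge6$. Let $x^0$ have an absolutely continuous distribution on $\mathcal M_{n,r}$.*

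*Then there are $C$ and $h$, with $0<h\le1\le\|C\|_\infty$, such that the following holds with probability at least $1-\varepsilon$. For some $t_0>0$, all admissible $\rho$, all $t\in[0,T]$ and $k=\lfloor\rho(t_0+t)/h\rfloor$,*
$$\|\tau(x^k)\tau(x^k)^\top-\phi(t)\phi(t)^\top\|<\varepsilon,\qquad f_C(x^k)-\min f_C>h\big(f_D(\phi(t))-f_D^*-\varepsilon\big).$$

The distribution may be uniform, or the one used in the experiments of [CG23]. We first record two consequences.

**Corollary 1.** *Let $r\ge6$ and $\varepsilon\in(0,\frac12)$, and let $x^0$ have an absolutely continuous distribution on $\mathcal M_{n,r}$.*

*(a) If $n\ge145$, there is a cost for which, with probability at least $1-\varepsilon$, every admissible $\rho$ gives $\mathcal L\ge2^{n/21-9}$. The same bound holds for the length of the sequence $X^k=x^k(x^k)^\top$.*

*(b) If $n=40$ and $B\ge1$ is arbitrary, there is a cost for which, with probability at least $1-\varepsilon$, every admissible $\rho$ gives $f_C(x^k)-\min f_C>B\rho/k$ for some $k\ge1$.*

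*Proof.* For (a), apply Theorem 3 to the flow of Section 4 with $\ell=\lfloor(n-40)/21\rfloor\ge5$. By (5), the Gram entry $\langle a_\ell,e_\ell\rangle$ equals $+1$ and $-1$ alternately at $2^{\ell-4}$ successive times. The corresponding entry of $\tau\tau^\top$ therefore changes by more than $1$ at least $2^{\ell-5}$ times. Each such change requires length at least $1/2$, both in $x$ and in $X$. Finally, $\ell\ge n/21-3$.

For (b), take $n_0=2$, $f_D=\langle\tau_1,\tau_2\rangle$, a constant trajectory with $\phi_1=\phi_2$, and $t=T=2B$. The gap then exceeds $h$, while $k\ge B\rho/h$. ∎

For comparison, projected gradient descent on (1) with step $1/\rho$ has gap at most $2n^2\rho/k$ for every $C$, by the standard convex estimate.

The proof of Theorem 3 has four parts. Parts I–III concern an auxiliary system $w=(u,L)$ of $N=n_0+11$ spins in $\mathbb R^{r-1}$. The *heavy* spins $u=(x_+,x_-,g,g_+,g_-,\tau_1,\dots,\tau_{n_0})$ have mass one. The six *light* spins $L$ have mass $\eta$. Their motion is
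$$\dot u=-\operatorname{grad}_uW,\qquad\eta\dot L=-\operatorname{grad}_LW,\qquad W=F(x_\pm,L)+hH(u),\qquad h=e^{-1/\eta^2}.\tag{6}$$
We let $\eta\to0$ along a sequence.

In Part I, the light spins make $x_+$ and $x_-$ almost coincide. In Part II, they then cease to affect the heavy spins. In Part III, the heavy spins approach a saddle of $H$ at which $\tau$ is close to a copy of $\phi(0)$, and $\tau$ follows $\phi$ once $x_\pm$ separate. Part IV realizes the masses with ordinary spins.

Throughout, $m=(x_++x_-)/2$, $z=(x_+-x_-)/2$ and $y=\|z\|$. Thus $m\perp z$ and $\|m\|^2=1-y^2$. We fix $y_0\in(0,1)$, whose value is chosen in Part IV.

### 5.1 Part I: Forcing two spins together

For small $s'>0$, define $c\in(0,\frac12)$, $\alpha=\sqrt{1/2-c^2}$ and $\beta=\sqrt{1-c^2}$ by $4c\alpha=s'$. Then $c\asymp s'$. For a triple $(a,b_+,b_-)$ of light spins, put
$$F_{s'}=\tfrac12\sum_\pm\|b_\pm-\zeta_\pm\|^2,\qquad\zeta_\pm=\beta m\pm(\alpha z+ca).$$
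Let $F=F_s+F_{3s}$, using two separate triples, where $s$ is sufficiently small in terms of $y_0$. Expanding $\|\zeta_\pm\|^2=1$ shows that
$$F_{s'}=0\iff b_\pm=\zeta_\pm,\quad a\perp m,\quad\langle a,z\rangle=y^2/s'.\tag{7}$$
So the light spins can make $F$ vanish for every $y\le s$. Nevertheless, we will see that the dynamics selects $y\approx0$.

**A branch of critical points.** For $0<y<1$, define $L^*$ on each triple by
$$a=z/y,\qquad b_\pm=\zeta_\pm/R,\qquad R^2=\|\zeta_\pm\|^2=1+\tfrac12y(s'-y).$$
This configuration lies in the plane of $x_\pm$ and is critical in the light spins. Its multipliers are $1-R$ for $b_\pm$ and $-2c(1-R)(c+\alpha y)/R$ for $a$. The matrix $S$ of Lemma 1 therefore satisfies
$$\langle\xi,S\xi\rangle=R\sum_\pm\Big\|\xi_\pm\mp\frac cR\xi_a\Big\|^2+\frac{s'y^2(y-s')}{4R(R+1)}\|\xi_a\|^2.\tag{8}$$
Let $\lambda(y)$ be the least eigenvalue of $S$ over both triples. Then
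$$\lambda(y)\gtrsim sy^3\quad(y\ge6s),\qquad\lambda(y)\gtrsim-s^2y^2\quad(y\le6s).\tag{9}$$

The Hessian in the light spins, *restricted to the plane of $x_\pm$*, is positive definite for all $0<y<1$. For $y>s'$ this is immediate from (8). For $y\le s'$, a planar tangent vector has $\xi_a\parallel m$ and $\xi_\pm\perp b_\pm$, where $b_\pm$ is nearly parallel to $m$. The sum in (8) is then $\gtrsim s^2\|\xi_a\|^2$, whereas the last term is $O(s^4)\|\xi_a\|^2$.

**Motion along the branch.** The value of $F$ at $L^*$ is $V(y)=\sum_{s'}(R-1)^2$, and
$$V'(y)=\frac y4\sum_{s'\in\{s,3s\}}\frac{(y-s')(2y-s')}{R(R+1)}\asymp y(y^2+s^2).\tag{10}$$
For $y\ge6s$ this holds term by term. For $y\le6s$, we have $R=1+O(s^2)$, and the two numerators add up to $(2y-3s)^2+s^2$.

Let $\bar x_\pm(t)$ be the flow of $V$ from a pair with $y_0<y<1$. It preserves the directions of $m$ and $z$, and $\dot{\bar y}=-\frac12(1-\bar y^2)V'(\bar y)$. Hence $\bar y$ stays positive and tends to zero. Moreover,
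$$\int_0^t\lambda(\bar y)\,dt'=\int_{\bar y(t)}^{\bar y(0)}\frac{2\lambda(y)\,dy}{(1-y^2)V'(y)}>0\qquad\text{for all }t>0.\tag{11}$$
Indeed, by (9) and (10) the last integrand is $\gtrsim s$ above $6s$ and $\gtrsim-y$ below $6s$. The gain is of order at least $sy_0$, and the loss is $O(s^2)$.

Thus the branch becomes unstable for small $y$, but its earlier contraction always outweighs the later expansion. This is the delayed loss of stability known in singular perturbation theory [Nei87].

Call $w$ *regular* if $y_0<y<1$ and the flow of $F$ in the light spins, with $x_\pm$ frozen, converges to $L^*$. By (P2), (9) and Lemma 1 applied to each triple, almost every $w$ with $y>y_0$ is regular. Let $u^\circ(w)$ be the heavy part of $w$ with both $x_\pm$ replaced by $m/\|m\|$.

**Lemma 5.** *Let $H$ be smooth, and let the initial points of (6) converge to a regular point $w$ as $\eta\to0$. Then there are times $t_\eta$ at which $u\to u^\circ(w)$ and $F/h\to0$.*

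*Proof.* Fix $T_1>0$. On $[0,T_1]$, the term $hH$ changes the solution by $he^{O(1/\eta)}=o(1)$, so we omit it on this interval. Constants below may depend on $s$, $w$ and $T_1$.

Near $L^*$, let $\xi$ collect the components of the light spins orthogonal to the current plane of $x_\pm$. Let $\psi$ collect the angles between their planar components and $L^*$. Take $0<\delta_2\ll\delta_1\ll1$. By regularity, $\|\xi\|+\|\psi\|\le\delta_2$ after a time $O(\eta)$. We restart the clock there.

As long as $\|\xi\|+\|\psi\|\le\delta_1$ and $t\le T_1$, Gronwall's inequality keeps $x_\pm$ within $O(\delta_1)+o(1)$ of $\bar x_\pm$. Here we use that, by criticality, the gradient of $F$ in $x_\pm$ at $L^*$ equals that of $V$.

The components of $\dot x_\pm$ normal to the plane are $O(\|\xi\|)$, so the plane turns at speed $O(\|\xi\|)$. Projecting the light equations gives $\eta\dot\xi=-\tilde S\xi+O(\eta\|\xi\|)$. The matrix $\tilde S$ is formed like $S$, using the current multipliers $\langle\nabla_iF,L_i\rangle$. Hence
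$$\eta\frac d{dt}\|\xi\|\le-\big(\lambda(\bar y)-O(\delta_1)-o(1)\big)\|\xi\|.$$
By (11) and $\lambda(\bar y(0))>0$, there is $c_1>0$ with $\int_0^t\lambda(\bar y)\ge c_1t$ on $[0,T_1]$. So $\|\xi\|\le\delta_2$ if $\delta_1$ and $\eta$ are small.

Positivity of the planar Hessian gives, for some $c_2>0$,
$$\eta\frac d{dt}\|\psi\|\le-c_2\|\psi\|+O(\|\psi\|^2+\|\xi\|+\eta).$$
Thus $\|\psi\|=O(\delta_2+\eta)$, and the threshold $\delta_1$ is never reached. Since $\delta_1$ is arbitrary, the solution converges to $(\bar x_\pm,L^*)$ on $(0,T_1]$, with the other heavy spins at rest.

Let $T_1\to\infty$ slowly with $\eta$. This gives times at which $u\to u^\circ(w)$ and $F\to0$. From there, let $t_\eta$ be the first time at which $\|\operatorname{grad}F\|\le K_1h$, where $K_1>2\max\|\operatorname{grad}H\|$. Until that time,
$$\dot F\le-\tfrac12\|\operatorname{grad}F\|^2,\qquad\|\dot u\|\le\tfrac32\|\operatorname{grad}F\|.$$
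So $t_\eta$ is finite. By (P1), $\|\dot u\|$ is at most a constant times $-\frac d{dt}F^{1-\vartheta}$, and hence $u$ moves by $o(1)$. At $t_\eta$, (P1) gives $F=O(h^{1/\vartheta})=o(h)$. ∎

### 5.2 Part II: Free motion of the heavy spins

Pass to slow time by setting $u_\eta(t)=u(t_\eta+t/h)$, and similarly for $L$. The energy $\mathcal E_\eta=F/h+H$ satisfies
$$\dot{\mathcal E}_\eta=-\|\dot u_\eta\|^2-\eta\|\dot L_\eta\|^2,\qquad\mathcal E_\eta(0)\to H(u^\circ(w)).\tag{12}$$

**Lemma 6.** *For any shifts $t'_\eta\ge0$, a subsequence of $u_\eta(t'_\eta+\cdot)$ converges locally uniformly. The limit follows the flow of $H$ on every interval on which $y<s$.*

*Proof.* By (12), $F=O(h)$ and $\dot u_\eta$ is bounded in $L^2$. Also,
$$h^{-1}\operatorname{grad}_LF=-\eta\dot L_\eta\to0\quad\text{in }L^2.\tag{13}$$
A subsequence therefore converges locally uniformly, with weakly convergent derivatives. Its limit satisfies $\dot u=-\operatorname{grad}H-\Phi$. Here $\Phi=(\Phi_+,\Phi_-)$ is the weak limit of $h^{-1}\operatorname{grad}_{x_\pm}F$. We show that $\Phi=0$ almost everywhere on $\{y<s\}$.

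*Case 1: $0<y<s$.* At a zero of $F$, (7) shows that $a,b_+,b_-$ are linearly independent. The gradient in a triple is a linear function of the residuals $\varrho_\pm=b_\pm-\zeta_\pm$. This linear map vanishes only if $\varrho_\pm\parallel b_\pm$ and $\varrho_+-\varrho_-\parallel a$, so it is injective. By compactness, when $F$ is small and $y$ lies in a compact subset of $(0,s)$,
$$\|\operatorname{grad}_{x_\pm}F\|=O(\sqrt F)=O(\|\operatorname{grad}_LF\|).$$
Now (13) gives $\Phi=0$.

*Case 2: $y=0$.* The function $H$ defined below depends on $x_\pm$ only through $m$. Since $\dot z=0$ almost everywhere on $\{z=0\}$, we have $\Phi_+=\Phi_-$ there. Rotation invariance of $F$ and (13) give $x_+\wedge\Phi_++x_-\wedge\Phi_-=0$. Thus $\Phi_+$ is parallel to $x_+=x_-$. It is also tangent to the sphere, so it vanishes. ∎

### 5.3 Part III: Preparing and releasing the initial point

Let $\kappa=\sqrt{2-s^2/4}$ and $J_0=(\sqrt2-\kappa)^2$. Define
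$$o_\pm=m\pm g-\kappa g_\pm,\qquad J=\tfrac12(\|o_+\|^2+\|o_-\|^2),\qquad v_i=\frac{\phi_{i1}(0)\,o_++\phi_{i2}(0)\,o_-}{\sqrt{J_0}},$$
$$H=\Gamma J-M\sum_{i=1}^{n_0}\langle\tau_i,v_i\rangle+f_D(\tau).\tag{14}$$
We choose first $M$ and then $\Gamma$ large.

Since $\|m+g\|+\|m-g\|\le2\sqrt{2-y^2}$, we have $J\ge(\sqrt{2-y^2}-\kappa)^2$. The minimum of $J$ on $\{y=0\}$ is therefore $J_0$. It is attained exactly on
$$\mathcal R=\{y=0,\ g\perp m,\ g_\pm=(m\pm g)/\sqrt2\}.$$
On $\mathcal R$ we have $o_\pm=\sqrt{J_0}\,g_\pm$, so $v$ is an isometric copy of $\phi(0)$. We use three further properties.

* **(J1)** $J\ge J_0-O(y^2)$, and $J\ge9J_0$ when $y\ge s$. Both follow from the lower bound above.
* **(J2)** There is $\delta\in(0,s)$ such that $\langle\nabla_mJ,m\rangle\ge\sqrt{J_0}$ whenever $y\le\delta$ and $J\le J_0+\delta$. This follows by compactness, because the left side equals $\sqrt{2J_0}$ on $\mathcal R$.
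* **(J3)** $J$ has no critical value in $(0,J_0)$. At such a critical point $0<y<s$, so $x_\pm$ are independent. Criticality gives $o_++o_-=0$ and $o_\pm\parallel g_\pm$, hence $g_+=\pm g_-$. Then $2m=\kappa(g_++g_-)$ gives $\|m\|\in\{0,\kappa\}$, which is impossible.

Put $K_D=(2n_0+1)\max|f_D|+1$ and $H_*=\Gamma J_0-Mn_0+K_D$.

**Lemma 7.** *Given $\varepsilon_1>0$, the following hold if first $M$ and then $\Gamma$ are large enough.*

*(a) Every second-order critical point of $H|_{\{y=0\}}$ has $H<H_*$.*

*(b) If $H\le H_*$, then $y<s$. If also $y\le\delta$, then $\langle\nabla_mH,m\rangle\ge\Gamma\sqrt{J_0}/2$.*

*(c) Suppose a trajectory of the flow of $H$, defined on $\mathbb R$, has $H\le H_*$, $y\le\delta$ for $t\le0$, and $y(0)=\delta$. Let $t_-=-\Gamma^{-1/2}$. Then on $[0,T]$, the curve $\tau(t_-+\cdot)$ stays within $\varepsilon_1$ of an isometric copy of $\phi$.*

*Proof.* Asymptotic notation refers to $\Gamma\to\infty$ with $M$ fixed.

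(a) Since $H/\Gamma\to J$ in $C^2$, these points approach second-order critical points of $J|_{\{y=0\}}$. That function involves four spins in dimension $r-1\ge5$. By Lemma 1 they approach $\mathcal R$, so $\|v_i\|\to1$. The gradient of $J$ is $O(1/\Gamma)$, and (P1) gives $\Gamma(J-J_0)\to0$.

On its sphere, $H$ is affine in $\tau_i$, so second-order criticality makes $\tau_i$ a minimizer. Comparison with $v_i/\|v_i\|$ gives $M(\|v_i\|-\langle\tau_i,v_i\rangle)\le2\max|f_D|$. Substituting in (14) proves (a).

(b) The inequality $H\le H_*$ implies $J\le J_0+O(1/\Gamma)$. Apply (J1) and (J2).

(c) With $G=\nabla_mH$, the flow is $\dot x_\pm=-\frac12(G-\langle G,x_\pm\rangle x_\pm)$. It follows that $\dot y=\frac12\langle G,m\rangle y$. By (b), $\dot y\ge c_3\Gamma y$ for $t\le0$, where $c_3=\sqrt{J_0}/4$. Hence $y(t_-)\le e^{-c_3\sqrt\Gamma}$.

At time $t_-$, the state is therefore within $o(1)$ of $\mathcal R$, and $\Gamma J\ge\Gamma J_0-o(1)$ by (J1). Together with $H\le H_*$, this gives
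$$\|\tau(t_-)-v(t_-)\|^2\le4K_D/M+o(1).\tag{15}$$

For $t\le0$ we also have $-\dot H\ge\dot y^2\ge c_3\Gamma y\dot y$. Hence $H\le H_*-c_3\Gamma\delta^2/2$ from time $0$ onwards, and so $J\le J_0-c_3\delta^2/4$ for $t\ge0$. Fix any $\delta'>0$. By (J3), $J$ then decreases at a rate of order $\Gamma$ whenever $J\ge\delta'$. Thus $J\le\delta'$ after a time $O(1/\Gamma)$, and
$$\int_{t_-}^{t_-+T}\sqrt J\,dt=o(1).$$
Finally, $\dot\tau=-\operatorname{grad}f_D(\tau)+O(\sqrt J)$. Gronwall's inequality and (15) prove (c). ∎

We say that a curve $w(\cdot)$ *tracks* if there is $t_0>0$ such that, for all $t\in[0,T]$, at time $(t_0+t)/h$,
$$\|\tau\tau^\top-\phi(t)\phi(t)^\top\|<\varepsilon,\qquad W>h\big(f_D(\phi(t))-\varepsilon\big).\tag{16}$$

**Lemma 8.** *There are $M,\Gamma$ and $O(r-1)$-invariant null sets $\mathcal N_0,\mathcal N_\eta$ with the following property. Suppose that $w_\eta\to w$, $w_\eta\notin\mathcal N_\eta$, $w\notin\mathcal N_0$ and $y(w)>y_0$. Then the solution of (6) from $w_\eta$ tracks for all small $\eta$.*

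*Proof.* Let $\mathcal N_\eta$ consist of the points from which (6) does not converge to a second-order critical point of $W$. Let $\mathcal N_0$ consist of the points with $y>y_0$ that are not regular, or for which the flow of $H$ from $u^\circ(w)$ does not converge to a second-order critical point of $H|_{\{y=0\}}$. These sets are null by (P2), since $\{y=0\}$ is invariant and $u^\circ$ is a submersion onto it.

It suffices to prove tracking along a subsequence of any given subsequence. By Lemmas 5 and 6, $u_\eta$ converges to the flow of $H$ from $u^\circ(w)$, on which $y\equiv0$. By Lemma 7(a), this flow has $H<H_*$ at some time $t_1$. By (12) and weak lower semicontinuity of $\int_0^{t_1}\|\dot u_\eta\|^2$, we obtain $\mathcal E_\eta(t_1)<H_*$ for small $\eta$. Hence $H(u_\eta(t))<H_*$ for all $t\ge t_1$.

We claim that $y$ eventually reaches $\delta$ along $u_\eta$. Otherwise (6) converges to a second-order critical point with $y\le\delta$, $H\le H_*$ and $F=O(h)$. There $b_\pm$ is parallel to $\zeta_\pm\ne0$. The eight spins $(x_\pm,L)$ thus lie in the span of $m$, $z$ and the two spins $a$, which has dimension at most $4<r-1$. By Lemma 1, they minimize $W$ with the other spins fixed. However, shortening $m$ slightly decreases $H$ by Lemma 7(b), and (7) allows us to choose light spins with $F=0$. This contradiction proves the claim.

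Let $t'_\eta$ be the first time at which $y=\delta$. Then $t'_\eta\to\infty$. By Lemmas 6 and 7(b), a subsequence of $u_\eta(t'_\eta+\cdot)$ converges to a trajectory as in Lemma 7(c). For small $\varepsilon_1$, this gives the first inequality in (16). The second follows from $F\ge0$ and $H\ge f_D(\tau)-O(M^2/\Gamma)$, which holds because $\|v_i\|\le\sqrt{2J/J_0}$. ∎

### 5.4 Part IV: Realizing the masses

Let $\mu_i\in\{1,\eta\}$ be the mass of the auxiliary spin $w_i$. We replace it by three ordinary spins $e_i,p_i^+,p_i^-$ in $\mathbb R^r$, and set
$$w_i=\frac{p_i^+-p_i^-}{\sqrt{2\mu_i}},\qquad Q_1=\sum_{i=1}^N\big\|p_i^++p_i^--2\sqrt{1-\mu_i/2}\,e_i\big\|^2,\qquad Q_2=\sum_{i=2}^N\|e_i-e_1\|^2.$$
Then $Q=\Gamma_1Q_1+\Gamma_2Q_2+W(w)$ is a function of the form $f_C$ on $\mathcal M_{3N,r}$.

**Lemma 9.** *For every $\varepsilon_2>0$, the parameters can be chosen so that, under the flow of $Q$ from a uniformly random point, $w(\cdot)$ tracks with probability greater than $1-\varepsilon_2$.*

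*Proof.* The zero set $Z_1$ of $Q_1$ is a product of $N$ manifolds of orthonormal pairs $(e_i,w_i)$, with
$$p_i^\pm=\sqrt{1-\mu_i/2}\,e_i\pm\sqrt{\mu_i/2}\,w_i.$$
The residuals are submersions there because $p_i^+$ and $p_i^-$ are independent, so (P3) applies. By (P2) and Lemma 1 for each triple, the flow of $Q_1$ converges to $Z_1$ almost surely. By orthogonal invariance within each triple, its limit $\omega$ is uniformly distributed on the product of orthonormal pairs, for every $\eta$.

A tangent vector to one factor of $Z_1$ has the form $de=\theta w+v$, $dw=-\theta e+v'$, with $v,v'\perp e,w$. The induced metric is
$$(3-\mu)\|de\|^2+\mu\|dw\|^2=3\theta^2+(3-\mu)\|v\|^2+\mu\|v'\|^2.\tag{17}$$
The gradient of $Q_2$ on $Z_1$ has no $v'$-component. It is therefore unchanged if we replace the last coefficient in (17) by $1$. The modified metric extends smoothly to $\eta=0$.

Every second-order critical point of $Q_2$ lies in $Z_2=\{e_1=\dots=e_N\}$, and the Hessian is positive definite normal to $Z_2$. By (P2) and (P3), the limit maps $\pi_\eta$, including $\pi_0$, are submersions defined almost everywhere. Moreover, $\pi_\eta(\omega)\to\pi_0(\omega)$ almost surely.

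On $Z_2$, all $w_i$ are unit vectors in $e_1^\perp$, and the forces generated by $W$ lie in this hyperplane. By (17), the flow of $W|_{Z_2}$ keeps $e_1$ fixed and is exactly (6) in $e_1^\perp\cong\mathbb R^{r-1}$.

The law of $\pi_0(\omega)$ is absolutely continuous and does not depend on $W$. Choose $y_0$ so that $y(\pi_0(\omega))>y_0$ with probability greater than $1-\varepsilon_2$. Then choose $s$, $M$ and $\Gamma$ as above. Preimages of null sets under submersions are null, so the remaining hypotheses of Lemma 8 hold almost surely. By Fatou's lemma, for some fixed $\eta$ the flow on $Z_2$ tracks with probability greater than $1-\varepsilon_2$.

Tracking consists of strict inequalities on a compact interval of positive times. It therefore survives the approximation in (P3). Using Fatou's lemma twice more, choose first $\Gamma_2$ and then $\Gamma_1$ large enough to retain this probability bound. ∎

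### 5.5 Proof of Theorem 3

By absolute continuity, there is $\varepsilon_2>0$ such that every set of uniform measure less than $2\varepsilon_2$ has probability less than $\varepsilon$. Take $Q$ from Lemma 9. Number its $3N=3n_0+33$ spins so that $x_{2i-1},x_{2i}$ are the spins $p^\pm$ representing $\tau_i$.

By Lemma 2(c), whenever the flow of $Q$ tracks, so does $t\mapsto w(x^{\lfloor\rho t\rfloor})$ for all sufficiently large $\rho$. Hence there is $\rho_0\ge10$ such that, outside a set of uniform measure less than $2\varepsilon_2$, the iterates track for every $\rho\ge\rho_0$.

Make the remaining $n-3N\ge1$ vertices isolated, with diagonal cost $\rho_0$. This defines $C$. It adds a constant to the objective, leaves (2) unchanged on the other spins, and ensures that every admissible $\rho$ is at least $\rho_0$.

The first inequality of the theorem is now the first inequality in (16). For the second, note that $Q_1$, $Q_2$, $F$ and $J$ can vanish simultaneously, with $y=s/2$ and $\tau$ an arbitrary planar configuration. Thus $\min Q\le hf_D^*$. Since $Q\ge W(w)$ everywhere, (16) completes the proof. ∎

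## 6 Conclusion & Future Work

The finite-length theorem for ADMM-BM admits a bound that depends only on the dimensions, and for $r\ge2$ every such bound is at least exponential in $n$. For $r\ge6$ this remains true under random initialization, even at ranks where every second-order critical point is optimal.

Two questions remain open. When $r$ grows with $n$, our upper and lower bounds differ by a factor of up to $\log n$ in the exponent. Also, Theorem 3 gives no bound on the weights, and its proof places the algorithm in its small-step regime. We have not determined whether bounded weights, which suffice in Theorem 2, can force exponential length from a random point at full rank.
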